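\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}
\newcommand{\G}{\mathcal G}
\newcommand{\W}{\mathcal W}
\newcommand{\Sm}{\mathcal S}
\newcommand{\Hh}{\mathcal H}
\newcommand{\Rk}{\mathcal R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\hw}{\widehat w}
\newcommand{\uh}{\underline h_n}
\newcommand{\uW}{\underline{\mathcal W}_{\mathcal S^c}}

\title{\bf A Short Proof of Weight Convergence and Optimality for Multilayer Network Model Averaging\\ via Fold-wise Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qiu and Zhang (2025) predict links in one layer of a multilayer network by averaging models from all layers, with weights chosen by $K$-fold cross-validation. They give three theorems on weight convergence and prediction optimality. We derive all three from one inequality. Within a fold, the cross-validation criterion sees the noise only through its projection onto the span of the candidates' errors. That span has low dimension and is independent of the noise in the fold. The rest is the triangle inequality and Markov's inequality. The proof needs no covering argument or exponential bound, removes a factor from the optimality condition, and strengthens both weight results. We also make the dependence on $K$ explicit, and show by examples where the original statements need qualification.
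\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}
When several networks share a node set, the auxiliary layers may help to predict missing edges in a target layer. They may also mislead. The Transfer-MA method of \citet{QZ} fits $M$ models to each of $R$ layers and lets cross-validation on the target edges choose a convex combination of the $RM$ predictions. Its theory covers three situations.
\begin{itemize}
\item If some candidates are accurate and the others cannot be combined into an accurate model, the weight on the others vanishes.
\item If inaccurate candidates can be combined into an accurate model, any substantial weight they receive is spread in such proportions.
\item If no combination is accurate, the prediction risk is asymptotically that of the best combination.
\end{itemize}
Each statement expresses the same fact: the selected combination is almost as close to the truth as the best one. Our aim is to prove that fact directly.

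\subsection{Literature Review and Challenges}
Optimality of cross-validated weights has been studied by \citet{HR} and \citet{ZL}, and for transfer learning by \citet{HZ}. \citet{NetMA} prove optimality and weight consistency for $K$-fold edge cross-validation of latent space models. The customary argument shows that the criterion approximates the risk uniformly over the simplex, which requires separate bounds on several cross terms. Weight consistency then takes a second argument. From this literature we borrow the step of splitting off the misspecified models and renormalizing their weights.

Our main tool comes from aggregation theory. For a fixed list of predictors, least squares depends on the noise only through its projection onto their span. This observation is classical \citep{Nem,Tsy}; see \citet{Rig} for exponential families. The closest network result is that of \citet{LL}, who bound the unsquared error of a nonnegative least squares mixture by that of the best mixture plus a remainder, for Bernoulli edges and one held-out set. Conditioning on one training set at a time is also standard \citep{VDL}.

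The obstacle under $K$-fold cross-validation is that one weight vector serves all folds. A target model's vector of out-of-fold predictions depends on every observed target edge, so the span of these vectors is not independent of the noise. We enlarge that span to a direct sum with one block per fold. Each block is independent of its own noise, and no independence between blocks is needed.

\subsection{Our Contributions and Overview}
Let $h(w)$ be the distance on the observed edges between the true mean and the $w$-average of the pseudo-true predictions. Let $\delta_n$ be the order of the estimation error of one fit. Our contributions are as follows.
(1) We give a short proof that the selected weights satisfy
\[
h(\hw)\le \min_w h(w)+O(\sqrt K\,\delta_n)
\]
with high probability, and deduce each of the three theorems in a few lines.
(2) For bounded $K$ we recover the original rates, with some gains. Theorem~\ref{t1} holds in $\ell_1$ norm, the distance in Theorem~\ref{t2} is zero, and Theorem~\ref{t3} holds under a weaker condition.
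(3) We identify three necessary qualifications of the original statements. They concern diverging $K$, the meaning of the estimation condition for the fold fits, and the conditioning in Theorem~\ref{t2}. Each is supported by a counterexample.

We use no lemma of \citet{QZ}. Their main text contains no proofs and we have not seen their supplement, so our comparisons with them concern statements and hypotheses.

Section~\ref{meth} recalls the method, Section~\ref{theory} states the results, and Section~\ref{disc} concludes. Appendix~\ref{proofs} contains the complete proofs of the three theorems. Appendix~\ref{qual} treats the qualifications.

\section{Methods}\label{meth}
Let $\G$ be the set of pairs of distinct nodes among $n$ nodes. Pairs are ordered for directed networks and unordered for undirected ones. We regard matrices as vectors indexed by $\G$, and write $\|x\|_{\Hh}$ for the Euclidean norm of $x$ restricted to $\Hh\subset\G$.

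The edges $A_{r,e}$, for $r\in[R]$ and $e\in\G$, are independent. Layer $r$ is observed on a fixed set $\G_r$, and the observation rates $\pi_r=|\G_r|/|\G|$ are bounded away from zero. Layer 1 is the target. Put $\mu=\E A_1$ and $\epsilon=A_1-\mu$.

Model $(r,m)$, for $m\in[M]$, is fitted to the observed part of layer $r$. It yields an estimate $\widehat\Theta_{rm}$ of the natural parameters of an exponential family with mean function $b'$. For $w$ in the probability simplex $\W\subset\mathbb R^{RM}$, the averaged prediction is
\[
\widehat A(w)=\sum_{r,m}w_{rm}\,b'(\widehat\Theta_{rm}).
\]
Split $\G_1$ at random into folds $\G_1^{(1)},\dots,\G_1^{(K)}$. The partition, and any random seeds used by the fits, are independent of the edges. Let $\widehat A^{(-k)}(w)$ be the same average after the $M$ target models are refitted without fold $k$. The selected weight vector $\hw$ is any minimizer over $\W$ of
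\[
CV(w)=\sum_{k=1}^K\big\|A_1-\widehat A^{(-k)}(w)\big\|_{\G_1^{(k)}}^2 .
\]

\section{Theoretical Results}\label{theory}
The symbol $\lesssim$ hides constants that do not depend on $n$, $K$, $R$ or $M$, and $x\asymp y$ means $x\lesssim y\lesssim x$. Conditions and theorems are numbered as in \citet{QZ}.

\subsection{Weight Convergence with Informative Models}
\begin{enumerate}[(C1)]
\item The entries of $\epsilon$ are independent, with variances at most a constant $\sigma^2$.
\item The function $b'$ is Lipschitz with constant $C_L$.
\item There are nonrandom pseudo-true values $\tilde\Theta^*_{rm}$ such that (i) a fit of model $(r,m)$ at observation rate $\pi$ satisfies $\|\widehat\Theta-\tilde\Theta^*_{rm}\|_\G^2\lesssim n^2\psi(\pi,n)$ with probability at least $1-\phi(\pi,n)$, and (ii) $|\tilde\Theta^*_{rm,e}-\mu_e|\le C_1$ for all $e$. The positive functions $\psi,\phi$ are nonincreasing and tend to zero with $n$. Moreover, (a) $n^2\psi(1,n)/(RM)\to\infty$; (b) $\psi(\pi,n)\asymp\psi(1,n)$ and $\phi(\pi,n)\asymp\phi(1,n)$ for $\pi$ bounded away from zero; and (c) $(RM+K)\phi(1,n)\to0$.
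\end{enumerate}
Put $C_K=(K-1)\min_r\pi_r/K$ and
\[
\delta_n=n\psi^{1/2}(C_K,n)\asymp n\psi^{1/2}(1,n),\qquad
p_n=(RM+K)\phi(C_K,n)+\frac{\sigma^2RM}{n^2\psi(C_K,n)}.
\]
Then $p_n\to0$, and $1-p_n$ is the probability bound of \citet{QZ} with $c_0=\sigma^2$.

\begin{rem}\label{reading}
Qiu and Zhang state (C3)(i) for the $RM$ full fits, and their bounds charge one further $\phi(C_K,n)$ for each fold. We read the condition accordingly: for each $k$, it holds at rate $C_K$ for the $M$ fits omitting fold $k$ together. Hence, for a constant $C_2$, the event
\[
\mathcal E_0=\{\text{every full or fold fit is within $C_2\delta_n$ of its pseudo-true value in $\|\cdot\|_\G$}\}
\]
has probability at least $1-(RM+K)\phi(C_K,n)$.

If (C3)(i) is known only for each fit separately, the same proofs apply with $RM+KM$ in place of $RM+K$ in $p_n$. For bounded $K$ this changes $p_n$ by at most a constant factor. Under this weaker reading, the count $RM+K$ remains valid in Theorem~\ref{t1} (Proposition~\ref{count}) but is false in Theorem~\ref{t3} (Example~\ref{excount}). Condition (C3)(ii) is used only in Proposition~\ref{count}.
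\end{rem}

Define
\[
\tilde A_{rm}=b'(\tilde\Theta^*_{rm}),\qquad \tilde A(w)=\sum_{r,m}w_{rm}\tilde A_{rm},\qquad h(w)=\|\tilde A(w)-\mu\|_{\G_1}.
\]
Fix any constant $L$. The informative models are those in
\[
\Sm=\{(r,m):\|\tilde A_{rm}-\mu\|_{\G_1}\le L\delta_n\}.
\]
Let $\W_{\Sm^c}$ consist of the weight vectors supported on $\Sm^c$, and let $\uh=\min_{w\in\W_{\Sm^c}}h(w)$. The total weight on non-informative models is $\widehat s=\|\hw_{\Sm^c}\|_1$. When $\widehat s>0$, let $\bar w\in\W_{\Sm^c}$ equal $\hw/\widehat s$ on $\Sm^c$.

\begin{thm}\label{t1}
Assume (C1)--(C3), $\Sm\ne\emptyset$ and $\uh>0$. Then
\[
\Pp\left(\|\hw_{\Sm^c}\|_2\le\|\hw_{\Sm^c}\|_1\lesssim\frac{\sqrt K\,n\psi^{1/2}(1,n)}{\uh}\right)\ge1-p_n .
\]
In particular, if $K$ is bounded and $\uh/\delta_n\to\infty$, the total weight $\widehat\tau=1-\widehat s$ on informative models tends to one in probability.
\end{thm}

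\begin{rem}
For bounded $K$ this is the original rate, now in $\ell_1$ norm. It therefore controls $\widehat\tau$ with no loss when $RM$ grows. The original statements show no dependence on $K$, and all three can fail if $K$ diverges. Example~\ref{exK} proves this and shows that the factor $\sqrt K$ above is attained.
\end{rem}

Next let $\uW=\{w\in\W_{\Sm^c}:h(w)\le L'\delta_n\}$ be the set of informative combinations of non-informative models. The original definition leaves the constant $L'$ unspecified, and we take it sufficiently large.

\begin{thm}\label{t2}
Assume (C1)--(C3) and $\uh\lesssim\delta_n$, and fix $c_1\in(0,1]$. With probability at least $1-p_n$, the inequality $\widehat s\ge c_1$ implies $h(\bar w)\lesssim\sqrt K\delta_n/c_1$. In particular, for bounded $K$ the set $\uW$ is nonempty and
\[
\Pp\Big(\widehat s\ge c_1\ \text{ and }\ \inf_{w\in\uW}\|\bar w-w\|_2>0\Big)\le p_n .
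\]
\end{thm}

\begin{rem}
The original theorem bounds this distance by some $\eta_n\to0$. Here it is zero. The original also conditions on $\{\widehat s\ge c_1\}$, and our result gives conditional probability at least $1-p_n/\Pp(\widehat s\ge c_1)$. This equals the original bound when $\Sm=\emptyset$. In general the denominator cannot be dropped (Example~\ref{excond}).
\end{rem}

\subsection{Prediction Optimality without Informative Models}
Define the risks over all edges and the optimal risk by
\[
\Rk(w)=\|\widehat A(w)-\mu\|_\G^2,\qquad \Rk^*(w)=\|\tilde A(w)-\mu\|_\G^2,\qquad \xi_n=\min_{w\in\W}\Rk^*(w).
\]
\begin{enumerate}[(C1)]
\setcounter{enumi}{3}
\item $RM\,|\log(\xi_n/n^2)|\,n^2\psi(1,n)/\xi_n\to0$.
\item There are numbers $\sigma_w>0$ and a positive sequence $\beta_n\to0$ such that, for all $w\in\W$ and for both $\Hh=\G_1$ and $\Hh=\G\setminus\G_1$,
\[
(1-\beta_n)\,|\Hh|\,\sigma_w\le\|\tilde A(w)-\mu\|_\Hh^2\le(1+\beta_n)\,|\Hh|\,\sigma_w .
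\]
\end{enumerate}

\begin{rem}
Condition (C5) restates the original requirement that both relative deviations vanish uniformly in $w$. We use (C4) only through its consequence $\delta_n^2/\xi_n\to0$. To check this consequence, note that $\delta_n^2/\xi_n\lesssim\psi(1,n)$ when $\xi_n\ge n^2/2$, and that $|\log(\xi_n/n^2)|\ge\log2$ otherwise.
\end{rem}

\begin{thm}\label{t3}
Assume (C1)--(C3), (C5) and $K\delta_n^2/\xi_n\to0$. The last condition follows from (C4) when $K$ is bounded. Then, for all large $n$,
\[
\Pp\left(\left|\frac{\Rk(\hw)}{\xi_n}-1\right|\lesssim\frac{\sqrt K\,n\psi^{1/2}(1,n)}{\sqrt{\xi_n}}+\beta_n\right)\ge1-p_n .
\]
In particular, $\Rk(\hw)/\xi_n\to1$ in probability.
\end{thm}

\begin{rem}
For bounded $K$ this is the original conclusion, with $\beta_n$ identified as the error in (C5). The factor $RM|\log(\xi_n/n^2)|$ in (C4) is not needed.
\end{rem}

\section{Discussion and Conclusions}\label{disc}
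Weight convergence and prediction optimality for Transfer-MA follow from one bound on unsquared distances. The proof uses the network only as an index set, so it applies to other cross-validated least squares averages with independent noise. A natural question is which stability conditions on the fits remove the factor $\sqrt K$. Such conditions would be needed for leave-one-out weights.

\appendix
\section{Proofs of the Theorems}\label{proofs}
In the appendices, an unmarked norm or inner product is taken over $\G_1$. Let $D(w)\in\mathbb R^{\G_1}$ be the out-of-fold error, which equals $\widehat A^{(-k)}(w)-\mu$ on fold $k$. Writing $D_{rm}$ for its values at the vertices of $\W$, we have
\[
D(w)=\sum_{r,m}w_{rm}D_{rm},\qquad CV(w)=\|\epsilon-D(w)\|^2 .
\]
Let $P_k$ be the orthogonal projection of $\mathbb R^{\G_1^{(k)}}$ onto the span of the restrictions of the $D_{rm}$ to fold $k$. Put $P=\mathrm{diag}(P_1,\dots,P_K)$.

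\subsection{The Basic Inequality}
\begin{lem}\label{proj}
Under (C1), $\E\|P\epsilon\|^2\le\sigma^2KRM$, and
\[
\|D(\hw)\|\le\|D(w)\|+2\|P\epsilon\|\qquad\text{for all }w\in\W .
\]
\end{lem}
\begin{proof}
Condition on the partition, the seeds, and all edges other than the target edges in fold $k$. This fixes $P_k$. The noise $\epsilon^{(k)}$ in that fold still has mean zero and covariance at most $\sigma^2I$, so
\[
\E\|P_k\epsilon^{(k)}\|_2^2\le\sigma^2\,\E\,\mathrm{tr}\,P_k\le\sigma^2RM .
\]
Summing over $k$ gives the first claim.

Since $PD(w)=D(w)$, Pythagoras' theorem gives
\[
CV(w)=\|\epsilon-P\epsilon\|^2+\|P\epsilon-D(w)\|^2 .
\]
Thus $\hw$ minimizes $\|P\epsilon-D(w)\|$, and
\[
\|D(\hw)\|-\|P\epsilon\|\le\|P\epsilon-D(\hw)\|\le\|P\epsilon-D(w)\|\le\|D(w)\|+\|P\epsilon\|.\qedhere
\]
\end{proof}

Let $\mathcal E=\mathcal E_0\cap\{\|P\epsilon\|^2\le K\delta_n^2\}$. By Lemma~\ref{proj} and Markov's inequality, $\Pp(\mathcal E)\ge1-p_n$. For the rest of this appendix we work on $\mathcal E$, and no more probability is needed.

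By (C2) and the triangle inequality, for every $w\in\W$ and every $k$,
\begin{equation}\label{fit}
\|\widehat A(w)-\tilde A(w)\|_\G\le C_LC_2\delta_n,\qquad
\|\widehat A^{(-k)}(w)-\tilde A(w)\|_\G\le C_LC_2\delta_n .
\end{equation}
Restrict the second bound to fold $k$ and sum the squares over $k$. This gives $\big|\|D(w)\|-h(w)\big|\le C_LC_2\sqrt K\delta_n$. Lemma~\ref{proj} now yields
\begin{equation}\label{key}
\boxed{\,h(\hw)\le\min_{w\in\W}h(w)+\Delta_n\,},\qquad \Delta_n=2(C_LC_2+1)\sqrt K\,\delta_n .
\end{equation}

\subsection{Proofs of Theorems \ref{t1} and \ref{t2}}
We may assume $\widehat s>0$. Then
\[
\widehat s\,\{\tilde A(\bar w)-\mu\}=\{\tilde A(\hw)-\mu\}-\sum_{(r,m)\in\Sm}\hw_{rm}(\tilde A_{rm}-\mu).
\]
The last sum has norm at most $L\delta_n$. By \eqref{key},
\begin{equation}\label{split}
\widehat s\,h(\bar w)\le\min_{w\in\W}h(w)+L\delta_n+\Delta_n .
\end{equation}
In Theorem~\ref{t1}, $\min_\W h\le L\delta_n$ because $\Sm\neq\emptyset$, and $h(\bar w)\ge\uh$. Hence $\widehat s\le(2L\delta_n+\Delta_n)/\uh$, as claimed.

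In Theorem~\ref{t2}, $\min_\W h\le\uh\lesssim\delta_n$. If $\widehat s\ge c_1$, then \eqref{split} gives
\[
h(\bar w)\le(\uh+L\delta_n+\Delta_n)/c_1\lesssim\sqrt K\delta_n/c_1 .
\]
For bounded $K$, choose $L'$ so that $L'\delta_n\ge(\uh+L\delta_n+\Delta_n)/c_1$. Then $\uW$ contains the weight vector attaining $\uh$, and it contains $\bar w$ whenever $\widehat s\ge c_1$. \qed

\subsection{Proof of Theorem \ref{t3}}
Adding the two cases of (C5) shows that it also holds for $\Hh=\G$. With $\kappa=(1+\beta_n)/(1-\beta_n)$, comparing $\Hh=\G_1$ with $\Hh=\G$ gives
\[
\kappa^{-1}\pi_1\Rk^*(w)\le h(w)^2\le\kappa\pi_1\Rk^*(w)\qquad(w\in\W).
\]
In particular $\min_\W h\le\sqrt{\kappa\pi_1\xi_n}$. By \eqref{key},
\[
\sqrt{\xi_n}\le\sqrt{\Rk^*(\hw)}\le\sqrt{\kappa/\pi_1}\;h(\hw)\le\kappa\sqrt{\xi_n}+\sqrt{\kappa/\pi_1}\;\Delta_n .
\]
By \eqref{fit}, $\sqrt{\Rk(\hw)}$ is within $\Delta_n$ of $\sqrt{\Rk^*(\hw)}$. Therefore
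\[
\left|\sqrt{\Rk(\hw)/\xi_n}-1\right|\le x_n:=\kappa-1+\big(1+\sqrt{\kappa/\pi_1}\big)\frac{\Delta_n}{\sqrt{\xi_n}}\lesssim\beta_n+\frac{\sqrt K\delta_n}{\sqrt{\xi_n}} .
\]
Since $x_n\to0$, we get $|\Rk(\hw)/\xi_n-1|\le x_n(2+x_n)\le3x_n$ for large $n$. \qed

\section{Qualifications of the Original Statements}\label{qual}
Nothing in this appendix is used in Appendix~\ref{proofs}. Throughout, the partition is uniformly random, with prescribed fold sizes that differ by at most one.

\subsection{Theorem \ref{t1} under the Weaker Reading of (C3)}
\begin{prop}\label{count}
Assume (C1)--(C3), with (C3)(i) known only for each fit separately. Let $K$ be bounded, $\Sm\ne\emptyset$ and $\uh/\delta_n\to\infty$. Then, for a constant $c_0$ and all large $n$,
\[
\Pp\big(\widehat s\lesssim\delta_n/\uh\big)\ge1-(RM+K)\phi(C_K,n)-c_0RM/\delta_n^2 .
\]
\end{prop}
\begin{proof}
Write $j$ for a model $(r,m)$. Fix $o\in\Sm$ and put $u_j=\tilde A_j-\tilde A_o$. Let $\Hh$ be the first fold of largest size, so that $q=|\Hh|/|\G_1|\ge1/K$.

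Suppose $\|P\epsilon\|^2\le K\delta_n^2$. Suppose also that (C3)(i) holds for the auxiliary fits, the $M$ fits omitting $\Hh$, and the fold fits of model $o$. These are at most $RM+K$ fits. Then $\|D_o\|\lesssim\delta_n$, so $\|D(\hw)\|\lesssim\delta_n$ by Lemma~\ref{proj}. Restricting to $\Hh$ gives $\|\tilde A(\hw)-\mu\|_\Hh\lesssim\delta_n$. Since $\|\tilde A_o-\mu\|\le L\delta_n$ and $\|u_j\|\le2L\delta_n$ for $j\in\Sm$, it follows that
\begin{equation}\label{onefold}
\Big\|\sum_{j\in\Sm^c}\hw_ju_j\Big\|_\Hh\lesssim\delta_n .
\end{equation}

Let $v\in\mathbb R^{\G_1}$ be the point of least norm in the convex hull of $\{\tilde A_j-\mu:j\in\Sm^c\}$. Then $\|v\|=\uh$ and $\langle\tilde A_j-\mu,v\rangle\ge\uh^2$ for $j\in\Sm^c$. So for large $n$,
\[
\langle u_j,v\rangle\ge\uh^2-L\delta_n\uh\ge\uh^2/2\qquad(j\in\Sm^c).
\]
By (C2) and (C3)(ii), the entries of $u_j$ are at most $B=2C_LC_1$ in absolute value. As $\Hh$ is a simple random sample from $\G_1$, the restricted sum $\langle u_j,v\rangle_\Hh$ has mean at least $q\uh^2/2$ and variance at most $qB^2\uh^2$. By Chebyshev's inequality, all these sums are at least $q\uh^2/4$, except with probability
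\[
16B^2RM/(q\uh^2)\lesssim RM/\delta_n^2 .
\]
Pairing the vector in \eqref{onefold} with $v$ on $\Hh$ then gives $\widehat s\,q\uh^2/4\lesssim\delta_n\uh$.
\end{proof}

\subsection{Counterexamples}
In each example the target edges are standard normal, so $\mu=0$ and $b'(x)=x$. We take $\psi=1/n$, so $\delta_n=\sqrt n$, and write $N=|\G_1|\asymp n^2$. A fit returns its pseudo-true value unless stated otherwise. The estimators are artificial, but the conditions allow them.

\begin{ex}[Diverging $K$]\label{exK}
Let $R=2$, $M=1$, $K=\lfloor\sqrt n\rfloor$, $\phi=1/n$ and $a=\sqrt{K/n}$. The pseudo-true values are constant: $ta$ for the target model, with $t$ fixed, and $a$ for the auxiliary model. A target fit returns $-a$ on the pairs of $\G_1$ withheld from it. Its squared error is $(t+1)^2a^2\,O(N/K)=O(n)$, so (C3) holds.

The out-of-fold prediction is the constant $a(w_{21}-w_{11})$. The mean of the observed target edges is $O_p(1/n)=o_p(a)$. Hence $\hw\to(1/2,1/2)$ in probability. Note that $a\sqrt N\asymp\sqrt K\delta_n$.
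\begin{itemize}
\item For $t=0$, only the target model is informative and $\uh/\delta_n\asymp\sqrt K\to\infty$, yet $\widehat\tau\to1/2$.
\item For $t=-2$, we have $\Sm=\emptyset$ and $\uh=0$, yet $\uW$ shrinks to $(1/3,2/3)$.
\item For $t=3$, conditions (C4) and (C5) hold with $\xi_n=a^2|\G|$, yet $\Rk(\hw)/\xi_n\to4$.
\end{itemize}
\end{ex}

\begin{ex}[The count in Theorem~\ref{t3} under the weaker reading]\label{excount}
Let $R=2$, $M=K=5$ and $\phi=1/\log n$. The pseudo-true value is the constant $1$ for model $(1,1)$ and the constant $1.1$ for all others. Then $\xi_n=|\G|$, and (C4) and (C5) hold. Each of the 20 fold fits of models $(1,2),\dots,(1,5)$ independently returns zero with probability $\phi$.

At least one does so with probability $(20+o(1))\phi$. That model then has $\|D_{1m}\|^2\le(0.968+o(1))N$. All errors are nonnegative, so $\|D(\hw)\|\ge\hw_{11}\sqrt N$. Outside an event of probability $O(1/N)$, Lemma~\ref{proj} therefore gives $\hw_{11}\le0.99$, and hence $\Rk(\hw)/\xi_n\ge1.001^2$. The original bound allows a failure probability of only $15\phi+O(1/n)$.
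\end{ex}

\begin{ex}[Conditioning in Theorem~\ref{t2}]\label{excond}
Let $R=3$, $M=1$, $K=2$, $\phi=1/\log n$ and $c_1\in(0,1)$, with $N$ even. Let $u$ have entries $\pm1$ summing to zero on $\G_1$, and let $v$ be the constant $n^{-1/2}$. The pseudo-true values of the three models are $0$, $u+v$ and $-u+v$. Then only the first is informative, $\uh=\|v\|\asymp\delta_n$, and $\uW$ shrinks to $(0,1/2,1/2)$.

On an event $\mathcal B$ of probability $\phi$, determined by a shared seed, all target fits return $-n(u+v)$. Both on and off $\mathcal B$ we have $\min_w\|D(w)\|=0$, so $\|D(\hw)\|\le2\|P\epsilon\|$ by Lemma~\ref{proj}.

Off $\mathcal B$, we have $\|D(\hw)\|\ge\widehat s\|v\|$, so $\Pp(\widehat s\ge c_1,\mathcal B^c)=O(1/n)$. On $\mathcal B$,
\[
D(\hw)=(\hw_{21}-\hw_{31}-n\hw_{11})u+(\hw_{21}+\hw_{31}-n\hw_{11})v .
\]
Lemma~\ref{proj} holds conditionally on the seed, and $u,v$ are orthogonal with diverging norms. So both coefficients tend to zero, and $\hw\to(0,1,0)$ in probability given $\mathcal B$. Since $1/n=o(\phi)$, it follows that $\bar w\to(0,1,0)$ in probability given $\{\widehat s\ge c_1\}$. The conditional probability in the original Theorem~2 thus tends to zero.
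\end{ex}

\end{document}
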